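\documentclass[times, review, 10pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs,geometry,hyperref}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{rem}{\bf Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{How Many Experts Can One Newton Step Handle? Convergence Thresholds for ADMM in Penalized Logistic Regression with Manual Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding experts makes penalized logistic regression more efficient, but it also increases the curvature of the loss. This paper asks how much curvature the alternating direction method of multipliers (ADMM) tolerates when its loss subproblem is replaced by a single Newton step, as in the partition-insensitive algorithm of Wu and Liang. For penalty parameter $\mu$ and damping $c_0$, we prove that the exact threshold over convex losses with Hessian bounded by $L$ is
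\[
L^*=\min\Big\{2c_0+\mu/2,\ \mu+\sqrt{\mu^2+4\mu c_0}\Big\}.
\]
Below $L^*$ the iterates approach the solution set from every starting point, without strong convexity and without any restriction on how fast the Hessian varies. Above $L^*$ they can cycle. The necessary damping is therefore quadratic in $L$ for large $L$. The logistic loss behaves better. With $m$ experts the algorithm converges linearly on every dataset if $m\le\mu+c_0$, while it can cycle and select a false variable if $m\ge6(\mu+4c_0)$. The largest safe number of experts is thus of order $\mu+c_0$.
\end{abstract}

\begin{keyword}
ADMM \sep Convergence threshold \sep Logistic regression \sep Newton step \sep Noisy manual labels \sep Variable metric
\end{keyword}
\end{frontmatter}

\section{Introduction}
Votes from several experts can be more informative than one true label. Ahfock and McLachlan \cite{AM} quantified this for logistic regression, and Wu and Liang \cite{WL} extended their result to penalized logistic regression with the adaptive LASSO \cite{Zou} (ALASSO-PLR). If $S_i\in\{0,\dots,m\}$ of $m$ experts assign observation $i$ to the positive class, the estimator solves
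\begin{equation}\label{plr}
\min_{\beta,r}\ \sum_{i=1}^n\big[\phi(r_i)-S_ir_i\big]+\lambda\sum_{j=1}^dw_j|\beta_j|\quad\text{s.t.}\quad X\beta=r,\qquad\phi(t)=m\log(1+e^t),
\end{equation}
where $\lambda>0$ and $w_j>0$. Its asymptotic efficiency increases with $m$.

To solve \eqref{plr} on distributed data, \cite{WL} proposed an ADMM whose iterates, for a given step size, do not depend on how the rows of $X$ are partitioned. Every update has a closed form, because the $r$-subproblem is replaced by one damped Newton step. Since $\max\phi''=m/4$, the error of that step also increases with $m$. This raises a question: \emph{how many experts can the algorithm handle?} Theorem 3 of \cite{WL} asserts convergence for all $m$ and all positive tuning parameters. We show that there is in fact a limit, and we locate it.

The paper makes two contributions.
\begin{enumerate}
\item We find the exact curvature threshold for ADMM with one Newton step, over all smooth convex losses and all convex penalties.
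\begin{itemize}
\item \textbf{Convergence} holds below the threshold, even if the Hessian is replaced by an arbitrary sequence of matrices with the same bounds.
\item \textbf{Cycles} exist above it. They come from period doubling when the damping is small, and from a resonance with the varying Hessian when the damping is large.
\end{itemize}
\item For problem \eqref{plr}, we determine the largest safe number of experts up to an absolute constant, for all values of the tuning parameters. Within the safe range we obtain a linear rate, which was left as future work in \cite{WL}.
\end{enumerate}

Section \ref{sec2} describes the algorithm and earlier work. Section \ref{sec3} treats general losses and Section \ref{sec4} the logistic loss. Section \ref{sec5} evaluates the bounds, and Section \ref{sec6} concludes. All proofs are in the appendices.

\section{Preliminaries and Literature Reviews}\label{sec2}
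\subsection{ADMM with One Newton Step}
Consider minimizing $\Phi(\beta)=f(X\beta)+P(\beta)$ under two assumptions.
\begin{itemize}
\item (A1) The loss $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and $0\preceq\nabla^2f\preceq LI$ for some $L>0$.
\item (A2) The penalty $P$ is closed, proper and convex, and the set $\mathcal B$ of minimizers of $\Phi$ is nonempty and bounded.
\end{itemize}
Problem \eqref{plr} satisfies both with $L=m/4$. Fix a penalty parameter $\mu>0$, a damping $c_0\ge0$, and $\eta>0$ such that $E_1=\eta I-\mu X^\top X\succeq0$. The iteration is
\begin{equation}\label{alg}
\left\{\begin{aligned}
\beta^{k+1}&=\arg\min_\beta\Big\{P(\beta)+\tfrac\mu2\|X\beta-r^k-u^k/\mu\|^2+\tfrac12\|\beta-\beta^k\|_{E_1}^2\Big\},\\
r^{k+1}&=r^k-\big[A_k+(c_0+\mu)I\big]^{-1}\big[\nabla f(r^k)+u^k+\mu(r^k-X\beta^{k+1})\big],\\
u^{k+1}&=u^k-\mu(X\beta^{k+1}-r^{k+1}).
\end{aligned}\right.
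\end{equation}
We call it \emph{Newton-step ADMM} when $A_k=\nabla^2f(r^k)$. For \eqref{plr} this is Algorithm 1 of \cite{WL}. Their parallel Algorithm 2 is the same iteration with $\eta=\mu\sum_g\|X_g^\top X_g\|$, where $X_g$ is the block stored on machine $g$. We write $v^k=(\beta^k,r^k,u^k)$ and denote the primal-dual solution set by
\[
\Omega^*=\{(\beta,X\beta,-\nabla f(X\beta)):\beta\in\mathcal B\}.
\]

\subsection{Existing Convergence Results}\label{sec22}
In \emph{exact proximal ADMM}, the second line of \eqref{alg} is replaced by
\begin{equation}\label{exact}
r^{k+1}=\arg\min_r\Big\{f(r)+\tfrac\mu2\|X\beta^{k+1}-r-u^k/\mu\|^2+\tfrac{c_0}2\|r-r^k\|^2\Big\}.
\end{equation}
We will use the following special case of \cite[Theorem B.1]{FPST}: under (A1)--(A2), exact proximal ADMM converges to a point of $\Omega^*$ from every starting point. The proof of Theorem 3 in \cite{WL} also concerns \eqref{exact}. It absorbs the Taylor remainder into a proximal matrix that is then treated as fixed, although the remainder depends on the iterates.

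The gradient version, $A_k=0$, converges for every $\mu$ once $c_0\ge L$ \cite{LST}. For fixed proximal matrices, the best constant in the linearized augmented term is known \cite{HMY,LY}, and our period-two examples are related to the examples used there.

A varying matrix is usually handled by assuming that its variation is summable, following He et al.\ \cite{HLHY}. The closest general treatment of Newton steps, by Frangella et al.\ \cite{GeNI}, makes such an assumption along the trajectory (their Assumption 4), together with a relative smoothness condition. Mokhtari et al.\ \cite{DQM} avoid it for consensus problems, but need strong convexity and a penalty that grows with the inverse of its modulus. Descent arguments for nonconvex problems \cite{BN} allow bounded variable matrices when the penalty is large enough. These results give sufficient conditions, and we know of no exact threshold for a Newton step.

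Our proofs borrow two techniques. One is the method of multipliers of Zames and Falb \cite{ZF}, brought into optimization by Lessard et al.\ \cite{LRP}. The other is the search for cycles on roots of unity, used for the heavy-ball method by Goujaud et al.\ \cite{GTD}.

\section{The Exact Threshold for Smooth Convex Losses}\label{sec3}
Define
\begin{equation}\label{Lstar}
L^*=L^*(\mu,c_0)=\min\Big\{2c_0+\mu/2,\ \mu+\sqrt{\mu^2+4\mu c_0}\Big\}.
\end{equation}

\subsection{Convergence and Sharpness}
The first theorem places no condition on how $A_k$ changes with $k$. It therefore also covers stale, subsampled and quasi-Newton matrices that obey the same bounds. It is proved in \ref{appA}.

\begin{thm}[Convergence]\label{th1}
Assume (A1)--(A2) with $L<L^*$, and let the $A_k$ in \eqref{alg} be any symmetric matrices with $0\preceq A_k\preceq LI$.
\begin{enumerate}
\item[(1)] \textbf{Global convergence}: $\dist(v^k,\Omega^*)\to0$, and
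\begin{equation}\label{sum}
\sum_{k=0}^\infty\|v^{k+1}-v^k\|^2\le C\dist(v^0,\Omega^*)^2,
\end{equation}
where $C$ depends only on $\mu,c_0,L,\eta$ and $X$.
\item[(2)] \textbf{Linear rate}: if $P$ is a weighted $\ell_1$ norm and $\nabla^2f\succ0$ everywhere, then $\|v^k-v^\infty\|=O(\sigma^k)$ for some $v^\infty\in\Omega^*$ and $\sigma\in(0,1)$.
\end{enumerate}
\end{thm}

The threshold cannot be raised for any $(\mu,c_0)$, even with true Hessians and a strongly convex loss. The proof is in \ref{appB}.

\begin{thm}[Sharpness]\label{th2}
If $L>L^*$, there are an infinitely differentiable, strongly convex $f:\mathbb R^2\to\mathbb R$ satisfying (A1) and a $\lambda>0$ such that Newton-step ADMM with $X=I$ and $P=\lambda\|\cdot\|_1$ has a periodic orbit disjoint from $\Omega^*$.
\end{thm}

\subsection{The Two Regimes}
The condition $L<L^*$ is equivalent to
\[
c_0>\max\Big\{\frac L2-\frac\mu4,\ \frac{L^2}{4\mu}-\frac L2\Big\}.
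\]
\begin{enumerate}
\item \textbf{Period doubling.} For $c_0\le(3+2\sqrt3)\mu/4\approx1.616\mu$, the first term of \eqref{Lstar} is active. The Hessian can be small at two points and large between them, so the step overshoots in both directions. In particular, the undamped method has threshold $L=\mu/2$.
\item \textbf{Resonance.} For larger $c_0$, the second term is active. The pair $(r^k,u^k)$ has a weakly damped oscillation of frequency about $\sqrt{\mu/c_0}$, and a Hessian that changes in step with this oscillation can sustain it.
\end{enumerate}

\begin{rem}
Let $c_0=L>6\mu$. The gradient version of \eqref{alg} then converges on every problem, while Theorem \ref{th2} applies to the Newton version. Adding the true Hessian to a convergent method can thus destroy convergence.
\end{rem}

\section{The Number of Experts in ALASSO-PLR}\label{sec4}
\subsection{Convergence and Cycling with Manual Labels}
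Theorem \ref{th1} covers \eqref{plr} when $m<4L^*$, which is only of order $\sqrt{\mu c_0}$ for large $c_0$. The logistic curvature $\phi''$ has a single peak, and this prevents resonance from lowering the order of the threshold. The proof is in \ref{appC}.

\begin{thm}[Safe Number of Experts]\label{th3}
If $m\le\mu+c_0$ or $m<4L^*$, then both conclusions of Theorem \ref{th1} hold for Newton-step ADMM on \eqref{plr}, for all $X,S,\lambda,w$ and all starting points.
\end{thm}

The next theorem, proved in \ref{appD}, shows that the order $\mu+c_0$ is optimal.

\begin{thm}[Too Many Experts]\label{th4}
Let $m\ge6(\mu+4c_0)$, and apply Newton-step ADMM to \eqref{plr}.
\begin{enumerate}
\item[(1)] \textbf{An attracting cycle on every dataset}: for all $X,S,w$ and all sufficiently large $\lambda$, a nonempty open set of starting points is attracted to an orbit of period two. On this orbit $\beta^k=0$, and every entry of the residual $X\beta^k-r^k$ exceeds $5$ in absolute value.
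\item[(2)] \textbf{False selection}: let $X=(1,1)^\top$, $S=(m,0)^\top$ and $w=1$, so that the estimator is $0$. For every $\eta\ge2\mu$, there are a $\lambda>0$ and an orbit on which $\beta^k$ alternates between two nonzero values of opposite sign.
\end{enumerate}
\end{thm}

\subsection{Discussions and Applications}
For $c_0\le1.6\mu$, the algorithm converges on all data when $m<2(\mu+4c_0)$ and fails on some data when $m\ge6(\mu+4c_0)$. There are two practical consequences.
\begin{enumerate}
\item \textbf{Tuning from the number of experts.} Either $\mu>m/2$ or $c_0\ge m$ guarantees linear convergence. Neither rule uses the data.
\item \textbf{Partition insensitivity.} The conditions do not involve $\eta$. They hold for the parallel algorithm with any number of machines and any partition.
\end{enumerate}

\section{Numerical Illustrations}\label{sec5}
The numbers in this section come from closed formulas rather than simulation. Table \ref{tab} evaluates the bounds. Its last column shows the logistic guarantee well above the value $4L^*\approx257$ given by curvature alone.

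\begin{table}[h]
\centering
\caption{Thresholds for $\mu=1$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$c_0$ & 0 & 1 & 10 & 100 & 1000\\
\midrule
Curvature threshold $L^*$ & 0.5 & 2.5 & 7.40 & 21.02 & 64.25\\
Largest $m$ covered by Theorem \ref{th3} & 1 & 9 & 29 & 101 & 1001\\
Smallest $m$ covered by Theorem \ref{th4} & 6 & 30 & 246 & 2406 & 24006\\
\bottomrule
\end{tabular}
\end{table}

For an instance of Theorem \ref{th4}(2), take $m=6$, $\mu=1$, $c_0=0.001$ and $\eta=2.01$. The formulas of \ref{appD} with $R=5$ give $\lambda\approx14.896$ and an orbit with $r_i^k=5(-1)^k$ and $\beta^k\approx0.102(-1)^{k+1}$.

\section{Conclusion and Future Work}\label{sec6}
One Newton step per iteration suffices for ADMM on all $L$-smooth convex losses when $L<L^*$, and does not suffice when $L>L^*$. For ALASSO-PLR with manual labels, the largest safe number of experts has order $\mu+c_0$.

We have not settled the boundary case $L=L^*$ or the exact constant for the logistic loss. For the latter, it would be useful to know whether cycles of period two are the only obstruction. The multi-class loss, whose Hessian is not diagonal, is another natural next case.

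\appendix
\section{Proof of Theorem \ref{th1}}\label{appA}
\subsection{Notation and a Basic Lemma}
Dividing $f,P,u,A_k,c_0,\eta$ by $\mu$ reduces all four theorems to $\mu=1$. We assume this in all appendices and write $c=c_0$. Put $y^k=-u^k$ and $\Delta^k=r^k-r^{k-1}$. Then \eqref{alg} is equivalent to the following relations for $k\ge1$:
\begin{align}
y^k&=\nabla f(r^{k-1})+(cI+A_{k-1})\Delta^k,\label{e1}\\
X\beta^k&=r^k+y^k-y^{k-1},\label{e2}\\
p^k&:=-X^\top(y^k+\Delta^k)-E_1(\beta^k-\beta^{k-1})\in\partial P(\beta^k).\label{e3}
\end{align}
The exact step \eqref{exact} gives $y^k=\nabla f(r^k)+c\Delta^k$. This is \eqref{e1} with the \emph{averaged Hessian} $A_{k-1}=\int_0^1\nabla^2f(r^{k-1}+t\Delta^k)\,dt$.

In this appendix and in \ref{appC} we make one more normalization. Fix $(\beta^*,r^*,u^*)\in\Omega^*$, and replace $f(r)$, $P(\beta)$ and $u$ by $f(r)+u^{*\top}r$, $P(\beta)-u^{*\top}X\beta$ and $u-u^*$. This changes neither $\Phi$ nor the iteration. Now $r^*$ minimizes $f$ and $\beta^*$ minimizes $P$. Hence at every point of $\Omega^*$, $r$ minimizes $f$, $\beta$ minimizes $P$, and $u=0$.

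For sequences indexed by $\mathbb Z$, $\ip\cdot\cdot$ and $\|\cdot\|$ are the $\ell^2$ inner product and norm. We identify the forward shift with its Fourier symbol $\zeta$, where $|\zeta|=1$. Let $D=1-\bar\zeta$ be the backward difference and $x=|D|^2\in[0,4]$. Then
\begin{equation}\label{ids}
D+\bar D=x,\quad\zeta D=-\bar D,\quad D^2=-\bar\zeta x=xD-x,\quad|1+D|^2=1+2x.
\end{equation}
A sequence is \emph{settled} if it is constant on each of its two tails. The Fourier transform of a settled $r$ is taken to be that of $Dr$ divided by $D$.

A \emph{multiplier} is a series $M=\sum_jM_j\zeta^j$ with real, exponentially decaying coefficients such that $\sum_jM_j=0$ and $M_j\le0$ for $j\ne0$. Thus $M=\sum_{j\ne0}|M_j|(1-\zeta^j)$ and $|M|\le C|D|$, so $M$ maps settled sequences into $\ell^2$. The constant $C$ may change from line to line. The next lemma is the standard multiplier inequality \cite{ZF,LRP}.

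\begin{lem}\label{lem1}
Let $M$ be a multiplier. Let $\beta$ and $r$ be settled, with tails that minimize $P$ and $f$ respectively. Let $p^k\in\partial P(\beta^k)$ be finitely supported, and let $q^k=\nabla f(r^k)$. Then
\[
\ip p{M\beta}\ge0,\qquad\ip q{Mr}\ge\ip q{Mq}/L.
\]
\end{lem}
\begin{proof}
It suffices to take $M=1-\zeta^j$. Sum over $k$ the inequalities
\begin{align*}
(p^k)^\top(\beta^k-\beta^{k+j})&\ge P(\beta^k)-P(\beta^{k+j}),\\
(q^k)^\top(r^k-r^{k+j})&\ge f(r^k)-f(r^{k+j})+\|q^k-q^{k+j}\|^2/(2L).
\end{align*}
The function values cancel, and $\|(1-\zeta^j)q\|^2=2\ip q{(1-\zeta^j)q}$.
\end{proof}

\subsection{Reduction to One Inequality}
Call $(r,y)$ \emph{admissible} if $r$ is settled with tails minimizing $f$, and \eqref{e1} holds for all $k\in\mathbb Z$, where each $A_{k-1}$ is either the averaged Hessian or a matrix permitted by the theorem being proved. For such a pair write
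\[
q^k=\nabla f(r^k),\quad g=Dq,\quad\chi^k=A_{k-1}\Delta^k,\quad a=c\Delta+\chi=y-\bar\zeta q,\quad z=r+Dy.
\]
All these sequences except $z$ are finitely supported, as are $y$ and $\Delta$. Also $\|Dy\|\le C\|\Delta\|$.

\begin{lem}\label{lem2}
Suppose there are a multiplier $M$ and an $\epsilon>0$ such that $\re(\bar DM)\ge\epsilon x$ and
\begin{equation}\label{gain}
\ip{y+\Delta}{Mz}\ge\epsilon\|\Delta\|^2\quad\text{for every admissible pair.}
\end{equation}
Then both conclusions of Theorem \ref{th1} hold.
\end{lem}
\begin{proof}
Fix $v^*\in\Omega^*$ and $K\ge3$. Run \eqref{alg} for $K$ steps, and continue with exact steps. By Section \ref{sec22}, this run converges to some $\tilde v\in\Omega^*$.

For $K'>K$, keep $(\beta^k,r^k,p^k)$ from the run for $1\le k\le K'$. Set it equal to $(\beta^*,r^*,0)$ for $k\le0$ and to $(\tilde\beta,\tilde r,0)$ for $k>K'$. Keep $y^k$ for $2\le k\le K'$, and set $y^k=\nabla f(r^k)+c\Delta^k$ otherwise. Then $(r,y)$ is admissible. By \eqref{e2}--\eqref{e3}, the errors
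\[
\varepsilon_1=X\beta-z,\qquad\varepsilon_2=p+X^\top(y+\Delta)+E_1D\beta
\]
vanish except at $k=1,2,K'+1,K'+2$. Proximal maps are nonexpansive and $\nabla f$ is Lipschitz, so one step multiplies the distance to $v^*$ by at most a constant. The errors at $k=1,2$ are therefore at most $C\|v^0-v^*\|$. The other errors tend to $0$ as $K'\to\infty$.

Put $\varepsilon=\|\varepsilon_1\|+\|\varepsilon_2\|$. Lemma \ref{lem1} and $|M|\le C|D|$ give
\[
\ip{y+\Delta}{Mz}+\ip{E_1D\beta}{M\beta}\le\ip{\varepsilon_2}{M\beta}-\ip{\bar M(y+\Delta)}{\varepsilon_1}\le C\varepsilon(\|D\beta\|+\|\Delta\|).
\]
The left side is at least $\epsilon\|\Delta\|^2+\epsilon\ip{E_1D\beta}{D\beta}$. Moreover,
\[
\eta\|D\beta\|^2=\ip{E_1D\beta}{D\beta}+\|D(z+\varepsilon_1)\|^2,\qquad\|Dz\|\le C\|\Delta\|.
\]
Hence $\|D\beta\|+\|\Delta\|+\|Dy\|\le C\varepsilon$. This bounds the increments of the original run from index $2$ to index $K$, and the first two increments are at most $C\|v^0-v^*\|$. Letting $K'\to\infty$ and then $K\to\infty$, and minimizing over $v^*$, proves \eqref{sum}.

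Let $\delta_k=\|v^k-v^{k-1}\|$, which tends to $0$. By \eqref{e1}--\eqref{e3}, the vectors $X\beta^k-r^k$, $y^k-\nabla f(X\beta^k)$ and $p^k+X^\top\nabla f(X\beta^k)\in\partial\Phi(\beta^k)$ have norm at most $C\delta_k$. Thus
\begin{equation}\label{res}
\Phi(\beta^k)-\min\Phi\le C\delta_k\dist(\beta^k,\mathcal B),\qquad\dist(v^k,\Omega^*)\le C[\dist(\beta^k,\mathcal B)+\delta_k].
\end{equation}
By convexity and (A2), for each $t>0$ the ratio $(\Phi-\min\Phi)/\dist(\cdot,\mathcal B)$ has a positive lower bound on $\{\dist(\cdot,\mathcal B)\ge t\}$. So $\dist(\beta^k,\mathcal B)\to0$, which proves (1).

In case (2), $r^*$ is unique and $\mathcal B=\{\beta:X\beta=r^*,\ P(\beta)\le\min P\}$ is defined by finitely many linear constraints. By Hoffman's lemma \cite{Hof}, the distance to such a set is at most a constant times the violation of its constraints. Since $f$ is strongly convex on bounded sets, the bounded sequence $\beta^k$ satisfies
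\[
\dist(\beta^k,\mathcal B)^2\le C\big[\|X\beta^k-r^*\|^2+P(\beta^k)-\min P\big]\le C[\Phi(\beta^k)-\min\Phi],
\]
where $C$ may now depend on the problem and the run. With \eqref{res} this gives $\dist(v^k,\Omega^*)\le C\delta_k$. Apply \eqref{sum} from index $k$. Then $T_k=\sum_{j>k}\delta_j^2$ satisfies $T_k\le C(T_{k-1}-T_k)$. So $T_k$ decays geometrically, which proves (2).
\end{proof}

\subsection{Two Multipliers}
Put $\rho=(1+\sqrt{1+4c})/2$ and $\theta=\rho^2=c+\rho$. Then $L^*=(2\rho-1)^2/2$ for $\rho\le1+\sqrt3/2$, and $L^*=2\rho$ otherwise. Let $\kappa=\min\{\rho-1,\sqrt3/2\}$, and let $b\ge0$ solve $b^2+7b/2=\kappa$. Then $\kappa/4\le b<0.24$ and $\theta\ge(1+\kappa)^2$. Define
\begin{gather*}
\alpha_1=\frac{3b+b^2}2,\qquad\alpha_2=\frac{4b+b^2}2,\qquad\tau=1+\frac b2,\\
U=1+\alpha_1D+\alpha_2\bar D,\qquad V=U+D=(1+\tau D)(1+b\bar D),\\
F=\zeta+\frac{\theta x-1}U,\qquad N=1+\frac{\theta x-1}V,\qquad M=\frac N{1+\bar D}.
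\end{gather*}
Note that $\alpha_1+\alpha_2=\kappa$, $\alpha_2-\alpha_1=b/2$ and $\alpha_2\le4\kappa/7$. Both $U$ and $V$ have real part at least $1$.

\begin{lem}\label{lem3}
$F$ and $M$ are multipliers, and $F_{-1}<0$.
\end{lem}
\begin{proof}
Both are rational functions without poles on the unit circle, and both vanish at $\zeta=1$. For $s_1,s_2\ge0$ and $j\ge1$, expansion in geometric series shows that the coefficient of $\zeta^j$ in $(\theta x-1)/[(1+s_1D)(1+s_2\bar D)]$ is
\begin{equation}\label{coef}
-\frac{\theta+s_2+s_2^2}{(1+s_1+s_2)(1+s_2)^2}\Big(\frac{s_2}{1+s_2}\Big)^{j-1}.
\end{equation}
The coefficient of $\zeta^{-j}$ is obtained by exchanging $s_1$ and $s_2$.

We have $U=(1+s_1D)(1+s_2\bar D)$, where $s_2=s_1+b/2$ and $s_1\ge0$ solves $s_1(1+s_2)=\alpha_1$. Hence $F_{-1}<0$, and $F_j\le0$ for $j\ne0,1$. Since $s_1+s_2\le\kappa$ and $s_2\le4\kappa/7$,
\[
\theta+s_2+s_2^2-(1+s_1+s_2)(1+s_2)^2\ge\kappa+\kappa^2-s_2-\kappa s_2(2+s_2)\ge\frac{\kappa(21-7\kappa-16\kappa^2)}{49}\ge0.
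\]
By \eqref{coef}, this says that $F_1\le0$.

Formula \eqref{coef} also gives $N_j\le0$ for $j\ne0$. As $1+\bar D=2-\zeta$, we have
\[
M_j=\sum_{i\ge0}2^{-i-1}N_{j-i}=\tfrac12(M_{j-1}+N_j).
\]
So $M_j\le0$ for $j<0$, and it remains only to show $M_1\le0$. Using $N_0=-\sum_{j\ne0}N_j$,
\[
4(1+\tau+b)M_1=\frac{\theta+\tau+\tau^2}{2+\tau}-\frac{(1-b)(\theta+b+b^2)}{(1+b)^2}.
\]
Multiplying the right side by $-(2+\tau)(1+b)^2$ gives
\[
\theta\big(2-\tfrac92b-\tfrac32b^2\big)-\big(2+\tfrac52b+\tfrac{19}4b^2+5b^3+\tfrac34b^4\big).
\]
This increases with $\theta$. At $\theta=(1+7b/2+b^2)^2$ it equals
\[
\tfrac b8\big(56-74b-525b^2-413b^3-120b^4-12b^5\big).
\]
The last bracket decreases in $b$ and exceeds $1$ at $b=0.24$. Hence $M_1\le0$.
\end{proof}

\subsection{A Sum of Squares}
\begin{lem}\label{lem4}
Let $|\zeta|=1$ and $r,y,q\in\mathbb C$. Put $\Delta=Dr$, $z=r+Dy$ and $a=y-\bar\zeta q$. Then
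\[
Q:=\re\big[(y+\Delta)\overline{Mz}\big]-\re\big[q\overline{Fr}\big]+\frac{\re F}{L^*}|q|^2+\frac12|a-\theta\Delta|^2-\frac\theta2|\Delta|^2\ge\frac x{72}|z|^2.
\]
Moreover, $\re(\bar DM)\ge x/72$.
\end{lem}
\begin{proof}
Let $\Gamma=\zeta(V^{-1}-1+\theta D)$. Substituting $r=z-Dy$ and using \eqref{ids},
\begin{align*}
Q={}&\tfrac12(\theta x-1)^2|y|^2+\Big(\tfrac12+\frac{\re F}{L^*}\Big)|q|^2+\big[\re(\bar DM)+\tfrac12(\theta^2-\theta)x\big]|z|^2\\
&+\re\big[B_1y\bar q+B_2z\bar y+B_3z\bar q\big],
\end{align*}
where
\begin{align*}
B_1&=FD-\zeta+\theta x=(\theta x-1)V/U,\\
B_2&=\zeta N-\theta D-(\theta^2-\theta)x\bar D=(\theta x-1)\Gamma,\\
B_3&=-F-\theta\bar D=\Gamma V/U.
\end{align*}
Therefore
\begin{equation}\label{sos}
Q=\tfrac12\big|(\theta x-1)y+(\bar V/\bar U)q+\Gamma z\big|^2+\tfrac12W|q|^2+Z|z|^2,
\end{equation}
with
\[
W=1+\frac{2\re F}{L^*}-\frac{|V|^2}{|U|^2},\qquad Z=\re(\bar DM)+\tfrac12(\theta^2-\theta)x-\tfrac12|\Gamma|^2.
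\]

\emph{The sign of $W$.} We have $|U|^2=1+(\kappa+b^2/4)x+\alpha_1\alpha_2x^2$ and $|V|^2-|U|^2=x(2-b+\alpha_2x)$. It follows that $L^*|U|^2W=xG(x)$, where
\[
G(x)=2\theta+\kappa+\tfrac12b^2+(2\alpha_1\alpha_2+\theta\kappa)x-|U|^2-L^*(2-b+\alpha_2x).
\]
Since $G$ is concave, it suffices to check the endpoints
\[
G(0)=2\theta-1+\kappa+\tfrac12b^2-L^*(2-b),\qquad G(4)=2\theta(1+2\kappa)-(1+\kappa)(1+2\kappa+2L^*).
\]
If $\rho\le1+\sqrt3/2$, then $\theta=(1+\kappa)^2$ and $2L^*=(1+2\kappa)^2$. Thus $G(4)=0$, and $b\ge\kappa/4$ gives
\[
G(0)\ge\kappa-2\kappa^2+\kappa(1+2\kappa)^2/8=\kappa(3-2\kappa)^2/8\ge0.
\]
For larger $\rho$, the numbers $\kappa$ and $b$ stay fixed, while $\theta=\rho^2$ and $L^*=2\rho$. Then $G(0)$ and $G(4)$ both increase with $\rho$. Hence $W\ge0$.

\emph{The size of $Z$.} Put
\[
Z_0=\re\frac{\bar D(1-V^{-1})}{1+\bar D}-\frac12|1-V^{-1}|^2=\frac{x-|U-1|^2/|V|^2}{2(1+2x)}.
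\]
Since $|U-1|^2\le\kappa^2x\le3x/4$ and $|V|\ge1$, we have $Z_0\ge x/72$. Expanding $M$ and $\Gamma$ gives
\[
Z=Z_0+\theta\re\frac D{V(1+\bar D)},\qquad\re(\bar DM)=Z_0+\frac12|1-V^{-1}|^2+\theta x\re\frac{\bar D}{V(1+\bar D)}.
\]
The last term in each formula is nonnegative, because by \eqref{ids}
\begin{align*}
\re[D(1+D)\bar V]&=\tfrac x2\big[1-b+(2+\alpha_1-2\alpha_2)x+\alpha_2x^2\big]\ge0,\\
\re[\bar D(1+D)\bar V]&=\tfrac x2\big[b-1+(1+\alpha_1)x+2\re V\big]\ge0.
\end{align*}
Together with \eqref{sos}, this proves both claims.
\end{proof}

\subsection{Proof}
Let $(r,y)$ be admissible. Apply Lemma \ref{lem4} to each coordinate of the Fourier transforms of $r,y,q$, and integrate over the circle. Since $a-\theta\Delta=\chi-\rho\Delta$, Parseval's identity gives
\[
\ip{y+\Delta}{Mz}\ge\frac{\|Dz\|^2}{72}+\ip q{Fr}-\frac{\ip q{Fq}}{L^*}+\rho\ip\chi\Delta-\frac12\|\chi\|^2.
\]
The bounds on $A_k$ imply $\ip\chi\Delta\ge\|\chi\|^2/L$. Lemmas \ref{lem1} and \ref{lem3} give $\ip q{Fr}\ge\ip q{Fq}/L$ and $\ip q{Fq}\ge|F_{-1}|\|g\|^2/2$. Therefore
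\[
\ip{y+\Delta}{Mz}\ge\frac{\|Dz\|^2}{72}+\Big(\frac1L-\frac1{L^*}\Big)\frac{|F_{-1}|}2\|g\|^2+\Big(\frac\rho L-\frac12\Big)\|\chi\|^2.
\]
All three coefficients are positive, since $L<L^*\le2\rho$. Finally,
\[
(1+cD^2)\Delta=Dz-D^2\chi-\bar\zeta Dg,
\]
and $1+cD^2=1-cx\bar\zeta$ has no zero on the unit circle. So $\|\Delta\|\le C(\|Dz\|+\|g\|+\|\chi\|)$, and \eqref{gain} holds. Lemma \ref{lem2} completes the proof of Theorem \ref{th1}.

\section{Proof of Theorem \ref{th2}}\label{appB}
Identify $\mathbb R^2$ with $\mathbb C$. Let $\zeta\ne1$ be a root of unity, and let $D=1-\bar\zeta$. Consider
\[
\beta^k=0,\qquad r^k=\zeta^k,\qquad y^k=-\zeta^k/D.
\]
Then \eqref{e2} holds, and \eqref{e3} holds for large $\lambda$. Since $X\beta^k\ne r^k$, no point of this orbit lies in $\Omega^*$. Suppose that $\nabla f(r^k)=sr^k$ for all $k$, with $0<s<L$. Then \eqref{e1} becomes
\[
A_{k-1}\Delta^k=(h-c)\Delta^k,\qquad h=-D^{-2}-s\bar\zeta/D.
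\]
For $\gamma\in\mathbb C$, the map $t\mapsto Lt/2+\gamma\bar t$ is symmetric, with eigenvalues $L/2\pm|\gamma|$. Suitable symmetric matrices $A_k$, periodic in $k$ and with spectrum in $(0,L)$, therefore exist whenever
\begin{equation}\label{disc}
|h-c-L/2|<L/2.
\end{equation}

If $L>2c+1/2$, take $\zeta=-1$ and $2c+1/2<s<L$. Then $h=s/2-1/4$ satisfies \eqref{disc}.

If $L>2\rho$, with $\rho$ and $\theta$ as in \ref{appA}, first take $s=0$ and a unit complex number $\zeta$ with $|D|^2=1/\theta$. Then $h=\theta\zeta$ is not real, and $|h-\theta|=\rho$. So $h$ lies on the circle with diameter $[c,c+2\rho]$ and differs from $c$, which implies \eqref{disc}. By continuity, \eqref{disc} still holds for a nearby root of unity and a small $s>0$.

It remains to construct $f$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Summing over one period, define
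\[
f(r)=\frac s2\|r\|^2+\frac12\sum_k\omega\Big(\frac{\log\|r-r^k\|}T\Big)(r-r^k)^\top(A_k-sI)(r-r^k).
\]
For large $T$ the summands have disjoint supports, and $f$ is quadratic near each $r^k$. Thus $f$ is smooth, $\nabla f(r^k)=sr^k$ and $\nabla^2f(r^k)=A_k$. On the $k$th support, $\nabla^2f=(1-\omega)sI+\omega A_k+O(1/T)$ uniformly. For large $T$, the spectrum of $\nabla^2f$ therefore stays in a compact subset of $(0,L)$. This proves Theorem \ref{th2}.

\section{Proof of Theorem \ref{th3}}\label{appC}
The case $m<4L^*$ is Theorem \ref{th1}, so assume $L=m/4\le(1+c)/4$. The function $c\mapsto L^*(1,c)$ is concave and exceeds $(1+c)/4$ at $c=0$ and at $c=64$. Hence Theorem \ref{th1} also covers $c\le64$. For $c>64$ we have
\begin{equation}\label{num}
\ell:=L/c\le0.254,\qquad(c-1)/L\ge3.87.
\end{equation}
We apply Lemma \ref{lem2} with the multiplier $M=D+10cx$, for which $\re(\bar DM)\ge x$.

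Let $(r,y)$ be admissible, so that each $A_{k-1}$ is $\nabla^2f(r^{k-1})$ or the averaged Hessian. Put $e=Dy$ and $\xi=\Delta+e$, and let $\nu=g-\chi$ be the Taylor remainder. Then $y-q=c\Delta-\nu$ and $Da=e-\bar\zeta g$. Write
\[
\ip{y+\Delta}{Mz}=Q_1+10cQ_2,\quad Q_1=\ip{y+\Delta}{\Delta+De},\quad Q_2=\ip{e+D\Delta}{\Delta+De}.
\]

\emph{The term $Q_1$.} Summing $f(r^k)-f(r^{k-1})\le(q^{k-1})^\top\Delta^k+\frac L2\|\Delta^k\|^2$ gives $\ip y\Delta\ge(c-L/2)\|\Delta\|^2$. By \eqref{ids}, $\ip y{De}=\frac12\|De\|^2-\|e\|^2$. Therefore
\begin{equation}\label{Q1}
Q_1=\ip y\Delta+\tfrac12\|\Delta\|^2+\tfrac12\|\Delta+De\|^2-\|e\|^2\ge0.87c\|\Delta\|^2-\|e\|^2.
\end{equation}

\emph{The term $Q_2$.} The identity $\ip s{Ds}=\frac12\|Ds\|^2$ gives $Q_2=\ip e\Delta+\frac12\|D\xi\|^2$ and
\[
c\ip e\Delta=c\ip g\Delta+\tfrac12\|e-g\|^2+\ip{e-g}\nu.
\]
The loss is separable, so corresponding entries of $\Delta$, $g$ and $\chi$ have the same sign. Thus
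\[
\ip{e-g}\nu=\ip\xi\nu-\ip{\Delta+g}{g-\chi}\ge\ip\xi\nu-\ip g\Delta-\|g\|^2.
\]
Using $\ip g\Delta\ge\|g\|^2/L$ and \eqref{num}, we obtain
\begin{equation}\label{Q2}
cQ_2\ge2.87\|g\|^2+\tfrac12\|e-g\|^2+\tfrac c2\|D\xi\|^2-|\ip\xi\nu|.
\end{equation}

\emph{The remainder.} Let $\Lambda(t)=\int_0^t|\phi'''(s)|\,ds$. Since $\phi''$ is positive and unimodal with peak $\phi''(0)=L$, we have $|\Lambda|\le L$. For a Newton step,
\[
|\nu_i^k|=\Big|\int_{r_i^{k-1}}^{r_i^k}\big[\phi''(t)-\phi''(r_i^{k-1})\big]dt\Big|\le\Delta_i^k\big[\Lambda(r_i^k)-\Lambda(r_i^{k-1})\big]\le\frac{a_i^k}c\big[\Lambda(r_i^k)-\Lambda(r_i^{k-1})\big].
\]
The same bound holds for an exact step, where $\nu^k=0$. Summation by parts in $k$ yields
\[
|\ip\xi\nu|\le\ell\sum_{k,i}\Big||\xi_i^k|a_i^k-|\xi_i^{k-1}|a_i^{k-1}\Big|\le\ell\big(\|D\xi\|\|a\|+\|\xi\|\|Da\|\big).
\]
Now $\|a\|\le c(1+\ell)\|\Delta\|$, $\|\xi\|\le\|e\|+\|\Delta\|$ and $\|Da\|\le\|e\|+\|g\|$. By Young's inequality and \eqref{num},
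\begin{align*}
\ell\|D\xi\|\|a\|&\le\tfrac c2\|D\xi\|^2+0.051c\|\Delta\|^2,\\
\ell\|\xi\|\|Da\|&\le0.254\|e\|(\|e\|+\|g\|)+0.01(\|e\|+\|g\|)^2+2\|\Delta\|^2.
\end{align*}
Insert these bounds in \eqref{Q2}. Since $\|e-g\|^2\ge(\|e\|-\|g\|)^2$ and $2\le c/32$,
\[
cQ_2\ge0.236\|e\|^2-1.274\|e\|\|g\|+3.36\|g\|^2-0.083c\|\Delta\|^2\ge0.11\|e\|^2-0.083c\|\Delta\|^2.
\]
With \eqref{Q1}, this gives $Q_1+10cQ_2\ge0.04c\|\Delta\|^2$. So \eqref{gain} holds, and Lemma \ref{lem2} proves Theorem \ref{th3}.

\section{Proof of Theorem \ref{th4}}\label{appD}
Here $f$ and $P$ are the original loss and penalty in \eqref{plr}, with $\mu=1$. For $R>0$ define
\[
\psi(R)=\frac{\tanh(R/2)}{2R}-\frac12\sech^2(R/2),\qquad\gamma(R)=m\psi(R)-2c.
\]
Since $\psi(5)=0.0853\ldots>1/12$, we have $\gamma(5)>1/2$. For $R\ge5$,
\[
2R^2\psi'(R)\le2R(1+2R)e^{-R}-\tanh(R/2)\le110e^{-5}-\tanh(5/2)<0.
\]
As $\gamma(\infty)=-2c$, there is a unique $R_0>5$ with $\gamma(R_0)=1/2$.

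Take $r_i^k=(-1)^kR$ for all $i$. Then \eqref{e1} gives $y_i^k=m/2-S_i-(-1)^k\gamma R$, where $\gamma=\gamma(R)$. Hence
\begin{equation}\label{cyc}
r_i^k+y_i^k-y_i^{k-1}=(-1)^kR(1-2\gamma),\qquad y_i^k+\Delta_i^k=m/2-S_i+(-1)^kR(2-\gamma).
\end{equation}

\emph{Part (1).} Take $R=R_0$ and $\beta^k=0$. Then \eqref{e2} holds. For large $\lambda$, \eqref{e3} holds with $|p_j^k|<\lambda w_j$ for all $j$ and $k$. Near this orbit the $\beta$-step therefore returns $0$, and each coordinate follows the map
\[
r'=r+\frac{y-r-\phi'(r)+S_i}{1+c+\phi''(r)},\qquad y'=y-r'.
\]
At both points of the orbit its Jacobian is
\[
\frac1{1+H}\begin{pmatrix}B&1\\-B&H\end{pmatrix},\qquad H=c+\phi''(R_0),\quad B=c+2R_0\phi'''(R_0)\le c.
\]
The determinant is $B/(1+H)<1$. The characteristic polynomial equals $1/(1+H)>0$ at $1$. At $-1$, using $\gamma(R_0)=1/2$, it equals
\[
\frac{1+2H+2B}{1+H}=\frac{-2mR_0\psi'(R_0)}{1+H}>0.
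\]
Both eigenvalues therefore lie in the open unit disc, and the orbit is attracting. Its residuals have absolute value $R_0>5$.

\emph{Part (2).} Take $5\le R<R_0$, so that $\gamma>1/2$, and set $\beta^k=(-1)^{k+1}R(2\gamma-1)$. By \eqref{cyc}, relation \eqref{e2} holds and $p^k=(-1)^{k+1}\lambda$, where
\[
\lambda=2R\big[2-\gamma-(\eta-2)(2\gamma-1)\big].
\]
This is positive for $R$ close to $R_0$, and then \eqref{e3} holds with $P=\lambda|\cdot|$. The objective is $2m\log(2\cosh(\beta/2))+\lambda|\beta|$, whose only minimizer is $0$. This proves Theorem \ref{th4}.

\end{document}
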